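# AGGREGATING BOUNDED-DENSITY FORECASTS ON MANY EVENTS AT ONCE: LOG-SCORE REGRET AND VC DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Different source forecasts can be best on different extreme events, and the event of interest is often chosen after the outcomes are known. We construct one deterministic forecast that competes with the best source on infinitely many overlapping events, for every outcome sequence. Suppose that $K+1$ sources have densities at most $b$ relative to a fixed anchor distribution, and that the events form a pointwise separable class of VC dimension $d$. On every event with source probability at least $\varepsilon$, the conditional log-score regret over $n$ dates is at most $\log(K+1)+d\log(22bn/\varepsilon)+2$. The coefficient $d$ is optimal in the worst case, and regret can be linear without the density bound or without finite VC dimension. A variant also learns occurrence probabilities, with no probability floor, when all events avoid a common region. For upper tails and source hazards between two positive constants, an explicit rule has regret at most $\log(K+1)+(1+\eta)\log(N+1)+O(1)$ at every threshold, for any fixed $\eta>0$. Here $N$ is that threshold's own exceedance count.

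## 1 INTRODUCTION

The users of a forecast do not share a threshold. One is concerned with moderate rainfall, another with record rainfall, and a third with a weighted total over a catchment. The best available model may differ among them. Anonymous (2026) transfer source shapes into the cells of one fixed partition and learn a single weight vector for all cells. They leave the choice of partition and the correction of cell probabilities to future work. Example 2.1 shows that two overlapping events can already defeat every linear pool. We ask whether one forecast can match the best source on each event of an infinite family, so that no threshold or partition has to be chosen.

Online learning theory suggests a negative answer. A threshold on a covariate cannot be learned from arbitrary sequences, because an adversary can run a binary search (Littlestone, 1988). Events defined by the outcome turn out to behave differently. The region in which well-performing events disagree has little anchor probability. The forecaster can therefore afford a large density there, and an outcome in that region then causes no regret. Our construction combines this device with transfers of source shapes into the forecast itself. We call it *self-anchored transfer*.

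Our main result is a pathwise bound of $\log(K+1)+d\log(22bn/\varepsilon)+2$ on conditional log-score regret (Theorem 3.1). It requires source densities at most $b$ relative to a fixed anchor, an event class of VC dimension $d$, and source event probabilities at least $\varepsilon$. The outcomes are unrestricted and may depend on the issued forecast. The result covers tails, intervals and half-spaces, all of which have infinite Littlestone dimension. If the events avoid a common region of positive anchor mass, a variant controls the censored log score, which also evaluates occurrence probabilities, without the floor $\varepsilon$ (Theorem 3.2).

We then specialize to upper tails, with source hazards bounded above and away from zero. The regret bound at each threshold now depends on its exceedance count, and on neither the number of dates nor the height of the threshold (Theorem 4.1). In particular, one forecast competes at every threshold with the heavy-tailed generalized Pareto law fitted there in hindsight, over a compact range of shapes and relative scales (Corollary 4.2).

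The rate is sharp. For a class of each fixed dimension $d$, with $b=3/2$, $\varepsilon=1/2$ and $K\le n$, the minimax conditional regret is $\log K+(d+o(1))\log n$ (Theorem 5.1). For $d=1$, the price of leaving the threshold unspecified is thus asymptotically $\log n$.

### 1.1 Related work

Diks et al. (2011) introduce the conditional and censored likelihood scores. Holzmann & Klar (2017) and de Punder et al. (2025) study localized scores more generally. Opschoor et al. (2017) fit pooling weights for a given region, and Kapetanios et al. (2015) let the weights depend on the outcome. Anonymous (2026) obtain regret bounds for a cell-conditional square score on a fixed partition. We take from them the use of Jeffrey's rule (Diaconis & Zabell, 1982) for source transfer and the measurement of regret by exceedance counts. Belzile & Davison (2026) review threshold choice in extreme value analysis.

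Specialists (Freund et al., 1997) provide regret bounds on overlapping subsequences. Issuing a fixed point of a weighted family of transformations is also standard (Blum & Mansour, 2007; Stoltz & Lugosi, 2007; Chernov et al., 2010). These ideas handle a finite event class $\mathcal A$ at cost $\log|\mathcal A|$, and we use both.

For infinite classes, existing VC bounds restrict the data. Bhatt et al. (2023) prove logarithmic log-loss regret for smoothed covariates, and Wu & Szpankowski (2026) treat iid covariates. Deng et al. (2024) obtain square-root regret on VC classes of groups under smoothed covariates. We instead restrict the sources and leave the data arbitrary. This is possible because the variable that determines event membership is itself being scored.

Our potential uses the one-inclusion graph inequality of Haussler et al. (1994), in a weighted form related to Haussler (1995). Potentials averaged over samples from a reference law also appear in prediction with abstention (Goel et al., 2023; Blanchard et al., 2026).

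## 2 FORECASTS AND LOCALIZED REGRET

**Forecasting protocol.** Fix a probability measure $\mu$, the *anchor*, on a measurable space $\mathcal Y$. At date $t$, sources $k=0,\dots,K$ announce $\mu$-densities $p_{kt}$. The forecaster issues a positive density $f_t$, a measurable function of what it has seen. Then $Y_t\in\mathcal Y$ is revealed. Sources and outcomes may depend on all earlier moves. Capital letters denote the corresponding measures, and $\pi$ is a positive prior on the sources.

For an event $A$, the conditional and censored regrets against source $k$ are

$$R_n(k,A)=\sum_{t\le n:\,Y_t\in A}\log\frac{p_{kt}(Y_t)/P_{kt}(A)}{f_t(Y_t)/F_t(A)},$$

$$R_n^{\rm c}(k,A)=\sum_{t\le n:\,Y_t\in A}\log\frac{p_{kt}(Y_t)}{f_t(Y_t)}+\sum_{t\le n:\,Y_t\notin A}\log\frac{P_{kt}(A^c)}{F_t(A^c)}.$$

For $0<\varepsilon\le1$, call $(k,A)$ *$\varepsilon$-admissible* if $P_{kt}(A)\ge\varepsilon$ for all $t\le n$. Taking $A=\mathcal Y$ gives ordinary log-score regret against the raw source.

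**Assumption 2.1 (Sources and events).** *Every source satisfies $p_{kt}\le b$ everywhere. The class $\mathcal A$ has VC dimension at most $d$, where $d\ge1$. It is pointwise separable: it has a countable subclass of which every member of $\mathcal A$ is a pointwise sequential limit.*

Upper tails have $d=1$, intervals have $d=2$, and half-spaces in $\mathbb R^q$ have $d=q+1$. A continuous baseline CDF that changes with time can serve as the anchor: apply its probability integral transform to the outcome and take $\mu$ uniform. Events are then specified by baseline quantile levels, and $b$ bounds the likelihood ratio of each source to the baseline.

**Example 2.1 (Overlapping events defeat linear pools).** Let the outcomes be iid uniform on $\{1,2,3\}$, with sources $P_0=(1,1,2)/4$ and $P_1=(2,1,1)/4$. Source 0 is conditionally correct on $\{1,2\}$, and source 1 on $\{2,3\}$. Every linear pool has the form $(x,1,3-x)/4$, so its odds on one of these events are at least $3/2$. However the weights are learned,

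$$\mathbb E\big[R_n(0,\{1,2\})+R_n(1,\{2,3\})\big]\ge\frac n3\log\frac{25}{24}.$$

The correct law is nevertheless determined by the sources. It is the only law that agrees with both correct conditionals.

## 3 SELF-ANCHORED TRANSFER AND PATHWISE REGRET

### 3.1 Transfer on overlapping events

We run the construction on the countable subclass, still denoted by $\mathcal A$, and suppress the date. For bounded $f\ge0$, write $F(A)=\int_Af\,d\mu$ and $P_k^\varepsilon(A)=\max\{P_k(A),\varepsilon\}$. The transfer of source $k$ into $f$ on $A$ is

$$J_{k,A}f(y)=\begin{cases}F(A)\,p_k(y)/P_k^\varepsilon(A),&y\in A,\\ f(y),&y\notin A.\end{cases}\tag{1}$$

Each pair has a weight $L_k(A)$. It starts at one and is multiplied by $J_{k,A}f_t(Y_t)/f_t(Y_t)$ after date $t$. For admissible pairs, $\log L_k(A)$ is the conditional regret.

Draw $Z_1,\dots,Z_m$ independently from $\mu$, and partition $\mathcal A$ into *trace classes* according to which of these points each event contains. For a source $k$ and a trace class $C$, put

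$$w=\sup_{A\in C}L_k(A),\qquad w^1(y)=\sup_{A\in C,\ y\in A}L_k(A),\qquad w^0(y)=\sup_{A\in C,\ y\notin A}L_k(A),$$

with $\sup\emptyset=0$. Define the leading set, the disagreement function and its mass by

$$G=\{w^1>w^0\},\qquad s=\min\{w^0,w^1\},\qquad \sigma=\int s\,d\mu.$$

The potential and its associated average are

$$\Phi_m=\sum_k\pi_k\,\mathbb E\sum_Cw,\qquad \langle x\rangle=\frac1{\Phi_m}\sum_k\pi_k\,\mathbb E\sum_Cx.\tag{2}$$

The auxiliary points are integrated out, so both are deterministic.

Given a tolerance $\delta\in(0,1]$, set $B=b/\varepsilon$ and $m=d+\lfloor3Bd/\delta\rfloor$. Put

$$\mathcal Mf=\langle wJ_{k,G}f\rangle,\qquad g=\delta+B\Big\langle s+2\sigma\frac{p_k\mathbf 1_G}{P_k^\varepsilon(G)}\Big\rangle.$$

Self-anchored transfer solves

$$f=\min\Big\{B,\ \frac{\mathcal Mf+g}{1+2\delta}\Big\}\tag{3}$$

by iteration from zero, and issues $f/\int f\,d\mu$.

### 3.2 A pathwise bound for all events

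**Theorem 3.1 (Conditional regret on a VC class).** *Under Assumption 2.1, run self-anchored transfer with tolerances $1\ge\delta_1\ge\delta_2\ge\cdots>0$. For every source and outcome sequence, every $n$, and every $\varepsilon$-admissible pair $(k,A)$ with $A\in\mathcal A$,*

$$R_n(k,A)\le\log\frac1{\pi_k}+d\log\frac{22b}{\varepsilon\delta_n}+2\sum_{t\le n}\delta_t.\tag{4}$$

*For a known horizon, $\delta_t=1/n$ gives*

$$R_n(k,A)\le\log\frac1{\pi_k}+d\log\frac{22bn}{\varepsilon}+2.$$

*The choice $\delta_t=1/(t\log(et))$ needs no horizon and adds at most $(d+2)\log\log(en)$.*

*Proof sketch.* Adding an auxiliary point $y$ multiplies the potential by $1+\langle s(y)\rangle$. The one-inclusion inequality bounds the mean increase by $d/(m+1-d)$, so $g$ has mass at most $2\delta$. This correction covers the error from replacing each event by its leading set. If the cap in (3) is inactive at the outcome, the potential grows by a factor of at most $1+2\delta$. If it is active, no transfer has larger density there, and no weight increases. The details are in Appendix A.2. □

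Events may overlap, and their best sources may be mutually inconsistent. On disjoint events the regrets add. Hence an admissible transfer on $J$ disjoint cells from $\mathcal A$, with the cells and a source for each selected in hindsight, improves the cumulative log score by at most the sum of the $J$ bounds.

**Remark 3.1 (Baseline protection).** With $\delta_t=1/n$, the issued density is at least $1/(n+2)$. Run a separate copy inside each protected cell of Anonymous (2026), anchored at the baseline's conditional law, and keep the baseline cell probabilities. The result belongs to their protected class with retention $1/(n+2)$, so it keeps their pathwise calibration guarantee. If the conditional source densities satisfy Assumption 2.1, then (4) also holds on all admissible subintervals of each cell.

### 3.3 Learning occurrence probabilities

The conditional score on $A$ ignores $F_t(A)$. The censored score evaluates it together with the shape. We can control this score when some region, such as the body of the distribution, lies outside all events of interest.

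**Theorem 3.2 (Censored regret on a VC class).** *Under Assumption 2.1, suppose that a measurable set $D$ with $\mu(D)>0$ is disjoint from every $A\in\mathcal A$. For each horizon $n$, a deterministic forecaster satisfies*

$$R_n^{\rm c}(k,A)\le\log\frac1{\pi_k}+d\log(33bn^4)+6$$

*for every source and outcome sequence, every $k$, and every $A\in\mathcal A$.*

The events may be arbitrarily rare. Appendix A.3 proves the result with the same potential and a nonlinear transfer.

## 4 ALL THRESHOLDS ON THE EVENT CLOCK

### 4.1 Regret in terms of exceedances

A high threshold may be exceeded only a few times in a long record. A bound of order $\log n$ can then be larger than the exceedance count. For upper tails we can remove both $n$ and $\varepsilon$.

Let the outcomes be $X_t\in(0,\infty)$, and use Lebesgue densities. Write $N_n(v)=\sum_{t\le n}\mathbf 1\{X_t>v\}$ and $R_n(k,v)=R_n(k,(v,\infty))$.

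**Assumption 4.1 (Bounded hazards).** *There are constants $0<a\le b$ such that every source satisfies $a\le p_{kt}(x)/P_{kt}((x,\infty))\le b$ for all $x>0$ and all $t$.*

For example, take $X_t$ to be the baseline's cumulative hazard at the outcome. The assumption then bounds the hazard ratio of each source to the baseline. It permits different tail indices, and hence unbounded likelihood ratios.

**Theorem 4.1 (Event-clock regret at every threshold).** *Under Assumption 4.1, fix $0<\delta\le1/4$. The deterministic rule in Appendix B.1 satisfies*

$$R_n(k,v)\le\log\frac1{\pi_k}+(1+5\delta)\log\big(N_n(v)+1\big)+2\log\frac{7b}{a\delta}\tag{5}$$

*for every source and outcome sequence, simultaneously for all $n$, $k$ and $v\ge0$.*

*Proof sketch.* We group thresholds into intervals and bisect an interval as outcomes accumulate above it. Each interval proposes a flat density inside itself and a source tail beyond it. The self-anchored mixture of these proposals can be computed from left to right. Initial weights increase exponentially with the threshold, which removes the dependence on its height. This introduces a cost proportional to the largest excess, and a small heavy-tailed component repays that cost. Appendix B.2 contains the proof. □

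### 4.2 Generalized Pareto tails without a chosen threshold

Write $h_{\sigma,\xi}(z)=\sigma^{-1}(1+\xi z/\sigma)^{-1-1/\xi}$ for the generalized Pareto density with $\xi>0$.

**Corollary 4.2 (Peaks over every threshold).** *For $M\ge1$ and $\eta>0$, there are a deterministic forecaster on $(1,\infty)$ and a constant $C_{M,\eta}$ with the following property. For every outcome sequence, every $n$ and every threshold $y_0\ge1$, with $N$ the number of exceedances of $y_0$ up to date $n$,*

$$\sup_{\xi,\ \sigma/y_0\,\in[1/M,\,M]}\ \sum_{t\le n:\,Y_t>y_0}\log\frac{h_{\sigma,\xi}(Y_t-y_0)}{f_t(Y_t)/F_t((y_0,\infty))}\le(2+\eta)\log(N+1)+C_{M,\eta}.$$

One unit of $\log N$ is the usual cost of two parameters at a single threshold (Rissanen, 1996). The remainder pays for all thresholds at once. The proof is in Appendix B.3.

## 5 SHARPNESS AND NECESSARY CONDITIONS

Divide $(0,1]$ into $d$ equal blocks. Let $\mathcal A_d$ consist of the unions of one upper tail from each block, allowing full and empty tails. This class has VC dimension $d$, and $\mathcal A_1$ is the class of upper tails. The anchor is uniform.

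**Theorem 5.1 (The leading coefficient is optimal).** *Fix $d$ and let $1\le K\le n$. For every forecaster, there are $K+1$ sources with densities in $[1/2,3/2]$, an outcome sequence, and a $\frac12$-admissible pair with $A\in\mathcal A_d$ such that*

$$R_n(k,A)\ge\log K+(d-o(1))\log n.$$

*The $o(1)$ term tends to zero as $n\to\infty$, uniformly in $K$ and the forecaster.*

Together with Theorem 3.1, this determines the minimax regret to first order. For $d=1$, the sources have hazards in $[1/3,3]$ on the scale $x=-\log(1-y)$. For these hazard bounds, the coefficient $1+5\delta$ in (5) therefore cannot be replaced by a number below one.

**Proposition 5.2 (Neither condition can be dropped).**

*(a) If $\mathcal A$ shatters $6n$ points, there are an anchor and two fixed sources with densities in $[1/2,3/2]$ against which every forecaster can be forced to have $R_n(k,A)\ge n/10$ for some $\frac12$-admissible pair.*

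*(b) For upper tails on $(0,1]$, two sources with Lebesgue densities at most $4\cdot3^n$ can force $R_n(k,A)\ge n/13$ for some $\frac1{10}$-admissible pair.*

Thus, for $b\ge3/2$ and $\varepsilon\le1/2$, a pointwise separable class admits sublinear conditional regret uniformly over anchors exactly when its VC dimension is finite. Appendix C proves both lower bounds.

## 6 DISCUSSION

When sources have bounded density relative to an anchor, the events on which they are trusted need not be selected in advance. One forecast can follow different sources on overlapping events, and the cost in log score is governed by VC dimension even on adversarial data. For upper tails with bounded hazards, each threshold pays only for its own exceedances.

The guarantees concern logarithmic scores, and we do not claim them for the continuous ranked probability score. The rule of Section 4 is an explicit recursion, whereas the general rule requires suprema over $\mathcal A$ and need not be computationally efficient. We do not know whether the region $D$ in Theorem 3.2 can be omitted. The optimal coefficients in Theorem 3.2 and Corollary 4.2 also remain open.

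## APPENDIX

Appendix A proves the bounds for VC classes, Appendix B treats upper tails, and Appendix C proves the lower bounds.

## A THE POTENTIAL AND THE VC BOUNDS

### A.1 Weighted traces

Take $\mathcal A$ countable, so that all suprema in Section 3.1 are jointly measurable. The lemmas hold for arbitrary bounded nonnegative weights. If $\Phi_m=0$, all weights remain zero and the forecaster may issue the anchor. We therefore assume $\Phi_m>0$.

We use one external result (Haussler et al., 1994): *a subset $V$ of a Boolean cube with VC dimension at most $d$ contains at most $d|V|$ unordered pairs at Hamming distance one.* We call such pairs edges.

**Lemma A.1 (Disagreement has small mass).** *For $m\ge d$,*

$$\langle w\rangle=1,\qquad\langle\sigma\rangle\le\frac d{m+1-d},\qquad\frac{\Phi_{m+1}}{\binom{m+1}d}\le\frac{\Phi_m}{\binom md}.$$

*Proof.* The first identity follows from (2). Adding a point $y$ replaces a class weight $w$ by $w^0(y)+w^1(y)=w+s(y)$. Hence

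$$\Phi_{m+1}=(1+\langle\sigma\rangle)\Phi_m.$$

Fix $k$ and $m+1$ points. Their traces form a set $V\subseteq\{0,1\}^{m+1}$ of VC dimension at most $d$, with class weights $w(x)$. Apply the edge bound to each level set $\{x:w(x)>\lambda\}$ and integrate over $\lambda>0$. This gives

$$\sum_{\text{edges }\{x,x'\}}\min\{w(x),w(x')\}\le d\sum_{x\in V}w(x).$$

Deleting point $i$ merges the endpoints of every edge in direction $i$. It lowers the total weight by the sum of the minima on those edges. Summing over $i$, taking expectations and using exchangeability yields

$$(m+1)(\Phi_{m+1}-\Phi_m)\le d\,\Phi_{m+1}.$$

Thus $\Phi_{m+1}/\Phi_m\le(m+1)/(m+1-d)=\binom{m+1}d/\binom md$, which proves both inequalities. □

**Lemma A.2 (Comparison with the leading set).** *For $A\in C$, we have $L_k(A)\le s(y)$ on $A\triangle G$. Consequently, $L_k(A)\,\mu(A\triangle G)\le\sigma$.*

*Proof.* On $A\setminus G$, we have $w^0\ge w^1\ge L_k(A)$. On $G\setminus A$, we have $w^1>w^0\ge L_k(A)$. Integration gives the second claim. □

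**Lemma A.3 (From potential growth to weights).** *Let $d\le m_1\le m_2\le\cdots$. Suppose that all weights start at one and that the update at date $t$ multiplies $\Phi_{m_t}$ by at most $e^{c_t}$. After date $n$,*

$$\log L_k(A)\le\log\frac1{\pi_k}+d\log\frac{2em_n}d+\sum_{t\le n}c_t.$$

*Proof.* Initially $\Phi_d\le2^d$. By Lemma A.1, increasing $m$ never increases $\Phi_m/\binom md$. After date $n$, therefore,

$$\pi_kL_k(A)\le\Phi_{m_n}\le2^d\binom{m_n}d\exp\Big(\sum_{t\le n}c_t\Big).$$

Now use $\binom md\le(em/d)^d$. □

### A.2 Proof of Theorem 3.1

*Existence of the forecast.* Since $m+1-d\ge3Bd/\delta$, Lemma A.1 gives

$$\int g\,d\mu\le\delta+3B\langle\sigma\rangle\le2\delta.$$

Each $J_{k,G}$ is positive and linear and does not increase mass. The same holds for $\mathcal M$. The right side of (3) is therefore increasing in $f$, and it preserves the condition $\int f\,d\mu\le1$.

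The iterates from zero increase pointwise. By monotone convergence, their limit solves (3) and satisfies

$$\frac\delta{1+2\delta}\le f\le B,\qquad\int f\,d\mu\le1.$$

It follows from (1) that $J_{k,A}f\le B$ for all $k$ and $A$. In particular, the weights remain bounded at each date. The ratios $J_{k,A}f/f$ are unchanged when $f$ is normalized, so we analyze the update using $f$.

*Replacing an event by its leading set.* Fix $k$, $C$ and $A\in C$. Put $\alpha_A=F(A)/P_k^\varepsilon(A)\le1/\varepsilon$, and define $\alpha_G$ in the same way. Since $f\le B$ and $p_k\le b$,

$$(\alpha_A-\alpha_G)P_k^\varepsilon(G)=F(A)-F(G)+\alpha_A\{P_k^\varepsilon(G)-P_k^\varepsilon(A)\}\le2B\mu(A\triangle G).\tag{6}$$

We claim that, at every point,

$$L_k(A)J_{k,A}f\le wJ_{k,G}f+Bs+2B\sigma\frac{p_k\mathbf 1_G}{P_k^\varepsilon(G)}.\tag{7}$$

Outside $A\cup G$, both transfers equal $f$ and $L_k(A)\le w$. On $A\triangle G$, Lemma A.2 bounds the left side by $Bs$. On $A\cap G$, the transfers equal $\alpha_Ap_k$ and $\alpha_Gp_k$, so (6) and Lemma A.2 give the claim.

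*One update.* Let $y$ be the outcome. If $f(y)=B$, every update factor is at most one. If $f(y)<B$, divide (7) by $f(y)$, take the supremum over $A\in C$, and average. The potential is multiplied by at most

$$\frac{\mathcal Mf(y)+g(y)}{f(y)}=1+2\delta.$$

Apply Lemma A.3 with $c_t=2\delta_t$. Since $m_n\le4Bd/\delta_n$ and $8e<22$, the right side of (4) bounds $\log L_k(A)$ for every event in the countable subclass.

Finally, if $A_j\to A$ pointwise, the finitely many indicators and probabilities that define $L_k(A_j)$ converge. The bound thus holds on the full class. For admissible pairs, $\log L_k(A)=R_n(k,A)$. The horizon-free statement follows from $\sum_{t\le n}1/(t\log(et))\le1+\log\log(en)$. □

### A.3 Proof of Theorem 3.2

Put

$$\delta=1/n,\qquad B=2b/\delta,\qquad\Lambda=5b/\delta^3,\qquad m=d+\lfloor\Lambda d/\delta\rfloor.$$

Lemma A.1 gives $\Lambda\langle\sigma\rangle\le\delta$. All events and leading sets lie in $D^c$. Let $\mathcal K$ contain the measurable functions on $D^c$ with $0\le f\le B$ and $|f|:=\int_{D^c}f\,d\mu\le1$. For $f\in\mathcal K$, replace (1) by

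$$\beta_k(A)=\frac{1+\delta-P_k(A)}{1+\delta-F(A)},\qquad J_{k,A}f=p_k\mathbf 1_A+\beta_k(A)f\mathbf 1_{D^c\setminus A}.$$

The weight $L_k(A)$ will be multiplied by $p_k(y)/f(y)$ if the outcome $y$ lies in $A$, and by $\beta_k(A)$ otherwise.

The numerator and denominator of $\beta_k$ lie in $[\delta,2]$. Hence $\delta/2\le\beta_k\le2/\delta$ and $J_{k,A}f\le\Lambda$. Also,

$$|\beta_k(A)-\beta_k(G)|\le(b/\delta+2B/\delta^2)\,\mu(A\triangle G)\le\Lambda\mu(A\triangle G).$$

Lemma A.2 and the three cases used for (7) now give, for $A\in C$,

$$L_k(A)\beta_k(A)\le w\beta_k(G)+\Lambda\sigma,\qquad L_k(A)J_{k,A}f\le wJ_{k,G}f+\Lambda s+\Lambda\sigma f.\tag{8}$$

*Existence of the forecast.* On $D^c$, define

$$\mathcal Mf=\langle wJ_{k,G}f\rangle,\qquad g=\delta+\Lambda\langle s\rangle,\qquad Tf=\min\Big\{B,\frac{\mathcal Mf+g}{1+4\delta}\Big\}.$$

Then $|g|\le2\delta$. The map $T$ is increasing on $\mathcal K$ and continuous along increasing sequences. The definition of $\beta_k$ gives

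$$|J_{k,G}f|+(1+\delta-|f|)\beta_k(G)=1+\delta.$$

Write $\bar\beta=\langle w\beta_k(G)\rangle$. If $f\in\mathcal K$ and $f\le Tf$, averaging this identity yields

$$(1+4\delta)|f|+(1+\delta-|f|)\bar\beta\le1+3\delta.$$

It follows that

$$|f|\le1-\delta/5,\qquad\bar\beta\le1+4\delta.\tag{9}$$

Start from $f^{(0)}=0$ and iterate $f^{(j+1)}=(1-\lambda)f^{(j)}+\lambda Tf^{(j)}$, with $\lambda=\delta/(5B)$. If $f^{(j)}\in\mathcal K$ and $f^{(j)}\le Tf^{(j)}$, then (9) gives $f^{(j+1)}\in\mathcal K$, and

$$f^{(j)}\le f^{(j+1)}\le Tf^{(j)}\le Tf^{(j+1)}.$$

The iterates therefore increase to a positive fixed point $f=Tf$ satisfying (9). Issue the probability density

$$f_t=\frac{f\mathbf 1_{D^c}+(1+\delta-|f|)\mathbf 1_D/\mu(D)}{1+\delta}.$$

Since $F_t(A^c)=(1+\delta-F(A))/(1+\delta)$, each censored likelihood ratio is at most $1+\delta$ times the corresponding update factor.

*One update.* If $y\in D^c$ and $f(y)<B$, the second inequality in (8) bounds the growth factor of the potential by $(1+4\delta)+\delta$.

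If $y\in D$, every update factor equals $\beta_k(A)$. If $f(y)=B$, every factor is at most $\beta_k(A)$, because $p_k(y)/B\le\delta/2$. In both cases, (8) and (9) bound the growth factor by $\bar\beta+\delta\le1+5\delta$.

Lemma A.3 therefore gives

$$R_n^{\rm c}(k,A)\le\log(1/\pi_k)+d\log(2em/d)+6n\delta.$$

Use $m\le6bdn^4$ and $12e<33$. Pointwise limits are handled as in Appendix A.2. □

## B UPPER TAILS AND GENERALIZED PARETO FORECASTS

### B.1 The algorithm

Multiplying the outcomes by $b$ leaves regret unchanged. We may therefore assume that hazards lie in $[\rho,1]$, where $\rho=a/b$. Put $c=\rho\delta/2$. A bar over a measure denotes its survival function.

For use in Corollary 4.2, we allow a jointly measurable family of sources $\theta\in\Theta$ and a prior $\pi_i$ on $\Theta$ for each integer $i\ge0$. Theorem 4.1 is the case $\pi_i=\pi$.

**Initialization.** Partition $(0,\infty)$ into the intervals $(i\delta,(i+1)\delta]$. Give interval $i$ the weight measure $e^{ci\delta}\pi_i$ on $\Theta$.

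**At each date $t$:**

1. While some interval $I=(u,u']$ has $|I|\{N_{t-1}(u')+1\}>\delta$, bisect it and share its weight equally. Only finitely many bisections occur. List the intervals from left to right as $I_j=(u_j,u_{j+1}]$, $j\ge1$, with weights $w_j$. Put $W_j=\sum_{l\le j}w_l(\Theta)$.

2. Define probability densities on $(u_j,\infty)$ by
$$q_{j\theta}(x)=\begin{cases}1,&x\in I_j,\\[2pt] (1-2|I_j|)\dfrac{p_{\theta t}(x)}{\bar P_{\theta t}(u_{j+1})}+|I_j|\dfrac\rho2e^{-\rho(x-u_{j+1})/2},&x>u_{j+1}.\end{cases}$$

3. With $S(x)=1-\int_0^xf$, define the forecast successively on $I_1,I_2,\dots$ by
$$f(x)=\frac1{W_j}\sum_{l\le j}S(u_l)\int q_{l\theta}(x)\,w_l(d\theta),\qquad x\in I_j.\tag{10}$$

4. If $X_t\in I_j$, multiply $w_l(d\theta)$ by $S(u_l)q_{l\theta}(X_t)/f(X_t)$ for every $l\le j$. By (10), this preserves $W_j$.

**Lemma B.1 (Validity and a density bound).** *The function $f$ is a positive probability density, and $f\le S(u_j)$ on $I_j$.*

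*Proof.* For $x\in[u_j,u_{j+1}]$, we have

$$W_jS(x)=\sum_{l\le j}S(u_l)\int\bar Q_{l\theta}(x)\,w_l(d\theta).\tag{11}$$

Indeed, including interval $j$ adds $w_j(\Theta)S(u_j)$ to both sides at $u_j$. By (10), both sides then decrease by the same integral. Induction proves (11) and shows that $S>0$.

Beyond $I_l$, the density $q_{l\theta}$ has hazard in $[\rho/2,1]$. For $x\in I_j$ and $l\le j$, it follows that

$$\tfrac\rho2\,\bar Q_{l\theta}(x)\le q_{l\theta}(x)\le\bar Q_{l\theta}(u_j),$$

where the case $l=j$ holds because $q_{j\theta}(x)=1$. Equations (10) and (11) give $\rho S(x)/2\le f(x)\le S(u_j)$. The lower bound implies $S(x)\to0$ as $x\to\infty$. □

### B.2 Proof of Theorem 4.1

Fix $n$ and $v$. Put $N=N_n(v)$ and $i=\lfloor v/\delta\rfloor$. We prove the stronger bound

$$\int e^{R_n(\theta,v)}\,\pi_i(d\theta)\le\frac{49}{(\rho\delta)^2}(N+1)^{1+5\delta}.\tag{12}$$

*Following the threshold.* At each date, consider the interval $I=(u,u']$ with $u\le v<u'$. It is bisected only if $|I|(N+1)>\delta$. Up to date $n$, therefore,

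$$|I|\ge\frac\delta{2(N+1)}.\tag{13}$$

Let $e_t(\theta)$ be its update factor, taken to be one if it is not updated. Let $r_t(\theta)$ be the conditional likelihood ratio at $v$, taken to be one if $X_t\le v$. Thus $\prod_tr_t=e^{R_n(\theta,v)}$. For $x>v$, the hazard bounds give

$$p_{\theta t}(x)/\bar P_{\theta t}(v)\le e^{-\rho(x-v)}.\tag{14}$$

There are three cases.

- If $X_t\le u$, then $e_t=r_t=1$.
- If $X_t\in I$, then $e_t=S(u)/f(X_t)\ge\max\{1,r_t\}$, by Lemma B.1 and (14).
- If $X_t>u'$, then $S(u)\ge S(v)$, $\bar P_{\theta t}(u')\le\bar P_{\theta t}(v)$ and (14) give
$$\frac{e_t}{r_t}\ge1-2|I|+|I|\frac\rho2e^{\rho(X_t-v)/2}.\tag{15}$$

The endpoint $u'$ never increases. At the $\ell$-th date of the third kind, we therefore have $N_{t-1}(u')\ge\ell-1$, and step 1 ensures $|I|\le\delta/\ell$. There are at most $N$ such dates. Over these dates,

$$\prod(1-2|I|)\ge\exp\Big(-4\delta\sum_{\ell\le N}\frac1\ell\Big)\ge e^{-4\delta}(N+1)^{-4\delta}.$$

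*The largest outcome.* Put $z=\max\{v+\delta,X_1,\dots,X_n\}$. If $z>v+\delta$, a date with $X_t=z$ is of the third kind. On one such date, apply to (15) the inequality $x+y\ge xy^\delta$, valid for $0<x\le1$ and $y>0$. By (13), this supplies an additional factor of at least

$$\Big(\frac{\rho\delta}{4(N+1)}\Big)^\delta e^{c(z-v)}.$$

If $z=v+\delta$, this factor is at most one and may be included anyway. Hence

$$\prod_{t\le n}e_t(\theta)\ge e^{R_n(\theta,v)}\,e^{-4\delta}(\rho\delta/4)^\delta(N+1)^{-5\delta}e^{c(z-v)}.\tag{16}$$

*Conservation of weight.* The initial intervals with left endpoint below $z$ contain every outcome and include interval $i$. The total weight of their descendants is constant, and is at most

$$\frac{e^{cz}}{1-e^{-c\delta}}\le\frac{4e^{cz}}{\rho\delta^2}.$$

By (13), the interval followed above has final weight at least

$$\frac{e^{c(v-\delta)}}{2(N+1)}\int\prod_{t\le n}e_t(\theta)\,\pi_i(d\theta).$$

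Combining these two bounds with (16) cancels both $z$ and $v$:

$$\int e^{R_n(\theta,v)}\,\pi_i(d\theta)\le\frac{8e^{4\delta+c\delta}(4/\delta)^\delta}{\rho^{1+\delta}\delta^2}(N+1)^{1+5\delta}.$$

For $\delta\le1/4$, we have $e^{4\delta+c\delta}<3$ and $(4/\delta)^\delta\le2$. This proves (12). Retaining the term for source $k$ gives (5). □

### B.3 Proof of Corollary 4.2

Work on the scale $x=\log y$, which leaves regret unchanged. Take $b=1/a=8M^3$ and $\delta=\min\{1/4,\eta/5\}$. With $\alpha=1/\xi$ and $\beta=\sigma/\xi$, the excess density is $\alpha\beta^\alpha(\beta+z)^{-\alpha-1}$.

Initial interval $i$ begins at $y_*=e^{i\delta/b}$. Let $\pi_i$ be uniform on

$$(\alpha,\gamma)\in[1/(2M),\,2M]\times[1/(4M^2),\,4M^2].$$

The corresponding source has $x$-scale hazard $\alpha$ below $y_*$, and $\alpha y/(\gamma y_*+y-y_*)$ above it. The latter lies between $\alpha$ and $\alpha/\gamma$, so all hazards lie in $[a,b]$. Above any $y_0\ge y_*$, the source has generalized Pareto excesses with parameters $\alpha$ and $\beta=\gamma y_*+y_0-y_*$.

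Given $y_0$, take $i=\lfloor b\delta^{-1}\log y_0\rfloor$. Then $0\le y_0/y_*-1\le1/(16M^3)$. A comparator in the corollary has $\beta/y_0\in[M^{-2},M^2]$. It thus corresponds to a point with

$$\alpha\in[1/M,M],\qquad\gamma\in[15/(16M^2),\,17M^2/16].$$

The square centered there with half-width $\tau=1/(2M^2\sqrt{N+1})$ lies in the support of $\pi_i$. Its prior mass is at least $c_M/(N+1)$ for a constant $c_M>0$.

On the support, the second derivatives of the log excess density in $(\alpha,\gamma)$ are bounded in terms of $M$, uniformly in $z\ge0$. The linear Taylor term averages to zero over the square. Jensen's inequality therefore gives

$$\log\int e^{R_n}\,d\pi_i\ge R_n(\alpha,\gamma)-C_MN\tau^2+\log\frac{c_M}{N+1},$$

where regret is evaluated at $y_0$. Since $N\tau^2\le1$, (12) completes the proof. □

## C LOWER BOUNDS

### C.1 Proof of Theorem 5.1

Take $p_{0t}\equiv1$. We may assume that $R_n(0,\mathcal Y)\le(d+1)\log n$ on every allowed sequence, since otherwise the conclusion already holds. Throughout, $n$ is sufficiently large.

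A *schedule* fixes the source densities and independent outcome laws $\Gamma_t$. We pad a short schedule to length $n$ with uniform sources and outcomes. Define

$$\Delta_t(A)=\Gamma_t(A)\,\mathbb E\,\mathrm{KL}\big(\Gamma_t(\cdot\mid A)\,\|\,F_t(\cdot\mid A)\big).$$

By the chain rule, $0\le\Delta_t(A')\le\Delta_t(A)$ for $A'\subseteq A$. If source $k$ agrees with $\Gamma_t$ on $A$ at every date, then $\mathbb ER_n(k,A)=\sum_t\Delta_t(A)$. Our assumption on source 0 gives

$$\sum_t\Delta_t(\mathcal Y)\le(d+1)\log n+\sum_t\mathrm{KL}(\Gamma_t\|\mu).\tag{17}$$

*Epochs.* For an interval $U$, let $\varphi_U$ equal $3/2$ on its left half, $1/2$ on its right half, and one elsewhere. An epoch on $U$ has $\lceil30\log n/|U|\rceil$ dates, at which all sources $k\ge1$ issue $\varphi_U$. It is *null* if the outcomes are uniform, and *active* if they have density $\varphi_U$.

Since $\int\sqrt{\varphi_U}\,d\mu\le1-|U|/30$, the likelihood-ratio test distinguishes the two cases with both error probabilities at most $1/n$. Since $\mathrm{KL}(\varphi_U\|\mu)\le|U|/4$, an active epoch contributes at most $8\log n$ to the last sum in (17).

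Set

$$r=\big\lceil\sqrt{\log n}\big\rceil,\qquad m=\Big\lfloor\frac12\Big(\frac n{124d^2\log n}\Big)^{1/(r+1)}\Big\rfloor,\qquad H=(d+1+8dr)\log n.$$

We run $r$ stages in each of the $d$ blocks. In each block, the first working interval is its lower half.

*One stage.* Divide the working interval into $2m$ equal pieces, labeled $V_1,U_1,\dots,V_m,U_m$ from left to right. Consider appending null epochs on $U_1,\dots,U_m$ to the current schedule. At stage $j$ of a block, this takes at most $31d(2m)^{j+1}\log n$ dates. All stages together therefore fit into $n/2$ dates.

Each earlier stage will have contributed one active epoch. Thus (17) gives $\sum_t\Delta_t(\mathcal Y)\le H$. Some appended epoch $i$ consequently satisfies

$$\sum_{t\text{ in epoch }i}\Delta_t(U_i)\le H/m.$$

Keep the first $i-1$ null epochs, make epoch $i$ active, and discard the rest. The next working interval is $V_i$.

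Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of all outcomes through this epoch when it is null and active, respectively. Let $\mathbb Q$ agree with them before the epoch. During the epoch, it uses density one outside $U_i$ and distributes mass $|U_i|$ according to $F_t(\cdot\mid U_i)$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le H/m$, while $\mathrm{KL}(\mathbb P_1\|\mathbb Q)$ is the sum of $\Delta_t(U_i)$ over the active epoch.

Binary relative entropy satisfies

$$\mathrm{kl}(x\|y)\ge y/2-x\log2,\qquad\mathrm{kl}(x\|y)\ge x\log(1/y)-\log2.\tag{18}$$

The first inequality follows from $\mathrm{kl}(x\|y)\ge x\log(x/y)-x+y$ and $x\log(2x/y)\ge x-y/2$. The second holds because binary entropy is at most $\log2$.

Let $E$ be the event that the test declares the epoch active. Data processing and the first inequality give $\mathbb Q(E)\le2H/m+2/n\le4H/m$. The second then gives

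$$\sum_{t\text{ in the active epoch}}\Delta_t(U_i)\ge\Big(1-\frac1n\Big)\log\frac m{4H}-\log2.\tag{19}$$

*The event.* In each block, cut at the right endpoint of the final working interval. Let $A$ be the union of the resulting upper tails. It contains every interval used by an active epoch and is disjoint from every interval used by a retained null epoch. All sources $k\ge1$ have therefore agreed with the outcome law on $A$ so far, and they give it probability $\mu(A)\ge1/2$.

*The source label.* Put $\ell=\lfloor\log_2K\rfloor$, and identify $2^\ell$ of the sources $k\ge1$ with bit strings. Append $\ell$ epochs on $U\subseteq A$, the upper half of the first block. In epoch $j$, each of these sources now issues $\varphi_U$ or the uniform density according to its $j$th bit. The other sources are uniform. This takes $O(d\log^2n)\le n/2$ dates.

If the outcomes follow source $k$, the tests recover $k$ with probability at least $1-\ell/n$. Define $\mathbb Q$ for these epochs as above, noting that it does not depend on $k$. The decoding events are disjoint, so one of them has $\mathbb Q$-probability at most $2^{-\ell}$. For the corresponding $k$, (18) shows that these epochs contribute at least

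$$(1-\ell/n)\,\ell\log2-\log2=\log K-O(1)$$

to $\sum_t\Delta_t(A)$. Adding (19) over the $dr$ stages gives

$$\mathbb ER_n(k,A)\ge\log K-O(1)+dr\Big\{\Big(1-\frac1n\Big)\log\frac m{4H}-\log2\Big\}.$$

Here $r\log m=(1-o(1))\log n$ and $r\log(8H)=o(\log n)$. Some outcome sequence therefore attains the stated bound. □

### C.2 Proof of Proposition 5.2

*(a)* Let $\mu$ be uniform on the $6n$ shattered points. Let $\chi$ equal $1$ on half of them and $-1$ on the rest, and use the sources $1\pm\chi/2$. At each date, choose the previously unobserved point with the smallest value of $f_t$.

After $n$ dates, one sign has occurred at least $n/2$ times. Take the source favoring that sign. Take an event $A$ containing all the shattered points except the observed points of the other sign. Its source probability exceeds $1/2$.

The $5n$ points that were never observed lie in $A$, so $F_t(A)\ge\frac56f_t(Y_t)$ at every date. Whenever $Y_t\in A$, the source's conditional density is at least $3/2$. The regret is thus at least $\frac n2\log\frac54\ge n/10$.

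*(b)* Start with the working interval $(0,1/2]$. At each date, let $U$ be its middle third, with halves $U^+$ and $U^-$. Source $\pm$ spreads mass $0.8$ uniformly on $U^\pm$, mass $0.1$ on $U^\mp$, and mass $0.1$ on $(1/2,1]$. These densities are at most $4\cdot3^n$.

If $F_t(U^+)\le F_t(U)/2$, choose an outcome in $U^+$ at which $f_t$ is at most its average over $U^+$, and continue in the lower third. Otherwise choose such an outcome in $U^-$, and continue in the upper third.

Let $n_+$ count the dates of the first kind, and let $v$ lie inside the final working interval. Exactly those dates have $Y_t>v$, and on them $U\subseteq(v,1]$. Hence

$$R_n(+,(v,1])\ge n_+\log1.6,\qquad R_n(-,(0,1])\ge(n-n_+)\log1.6-n_+\log5.$$

The first bound exceeds $n/13$ if $n_+\ge n/6$, and the second does otherwise. Both pairs are $\frac1{10}$-admissible. □
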